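# The Quadratic Assignment Problem with a Product Matrix and a Toeplitz Matrix of Fixed Bandwidth: Easy and Hard Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Quadratic Assignment Problem (QAP) in which one matrix is a product matrix $(m_im_j)$ with $m_i\ge 0$, and the other is a symmetric Toeplitz matrix $(f(i-j))$, where $f$ is fixed, has rational values, and has bandwidth $k$. This is a special case of the Anti-Monge–Toeplitz QAP of Burkard, Çela, Rote and Woeginger.

The problem is polynomially solvable for every $f\le 0$, without any monotonicity assumption. It is NP-hard for every $f\ge0$ whose nonzero entries define a non-bipartite graph, and for every $f$ with $k\ge2$, $f(k-1)>0$ and $f(k)>0$. For instance, it is NP-hard to order given numbers so that $\sum x_i(x_{i+1}+x_{i+2})$ is minimal. These theorems determine the complexity whenever $f(1),\dots,f(k)$ are nonzero and have the same sign. For monotone $f$ of finite bandwidth they determine the complexity of the full Anti-Monge–Toeplitz QAP.

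## 1 Introduction

For $n\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$, the problem $\mathrm{QAP}(A,B)$ asks for a permutation $\pi$ of $\{1,\dots,n\}$ that minimizes

$$\sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}b_{ij}.$$

Its oldest solvable case is due to Hardy, Littlewood and Pólya [8]. If $A$ is a product matrix and $b_{ij}$ is a non-decreasing function of $|i-j|$, then one fixed permutation is optimal. Burkard, Çela, Rote and Woeginger [2] placed this theorem and Supnick's theorem on the traveling salesman problem [11] in a common framework, the *Anti-Monge–Toeplitz QAP*. They found three classes of Toeplitz matrices with a constant optimal permutation, and two NP-hard cases. They asked whether the borderline between easy and hard cases is the same as the borderline of the constant permutation property.

**Band matrices.** One of the three classes in [2] consists of the matrices of bandwidth one. For bandwidth two, examples in [2] show that a constant optimal permutation need not exist, but the complexity is not determined there.

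Further solvable cases with a Toeplitz matrix were found by Laurent and Seminaroti [9] and by Çela, Deineko and Woeginger [4, 5]. The hardness proofs for product matrices in [2, 3, 6] use dense matrices $B$, which let the objective function compare sums of many masses. A band matrix offers no such comparison, since each mass interacts with only a bounded number of others. We know of no earlier hardness result for the Anti-Monge–Toeplitz QAP with bounded bandwidth.

**Results.** We fix the entries of the band and take the masses $m_i$ as the input. If the entries are nonpositive, the problem is polynomially solvable, however irregular they are. The optimal permutation then depends on the masses in general. If the entries are nonnegative, a single odd cycle in the underlying graph makes the problem NP-hard. In particular, among non-increasing kernels of finite bandwidth, the form that is maximized in [8] is NP-hard to minimize as soon as the bandwidth exceeds one.

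The theorems are stated in Section 2 and proved in Sections 3 and 4. Section 5 gives two applications and an example in which the two borderlines of [2] differ.

## 2 The Main Results

**Definition 2.1** A matrix $A$ is a *monotone Anti-Monge matrix* if its rows and columns are non-decreasing and $a_{ij}+a_{rs}\ge a_{is}+a_{rj}$ whenever $i<r$ and $j<s$. A matrix $B$ has the *constant permutation property* if one permutation solves $\mathrm{QAP}(A,B)$ for all such $A$.

**Definition 2.2** A *band function* is a function $f:\mathbb Z\to\mathbb Q$ with $f(-d)=f(d)$ and $f(0)=0$ for which $D=\{d\ge1: f(d)\ne0\}$ is finite and nonempty. Its *bandwidth* is $k=\max D$. We write $B_n(f)$ for the $n\times n$ matrix $(f(i-j))$. The graph $G_f$ has the integers as vertices, which we call *sites*. Sites $i,j$ are adjacent if $|i-j|\in D$.

The normalization $f(0)=0$ does not affect optimal permutations. Put $g=\gcd D$. Then $G_f$ has $g$ components, and it is bipartite if and only if $d/g$ is odd for all $d\in D$.

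For each fixed $f$ we consider two problems.

- AM$(f)$: given a monotone Anti-Monge matrix $A$, solve $\mathrm{QAP}(A,B_n(f))$.
- PRODUCT$(f)$: given rational masses $0\le m_1\le\dots\le m_n$, find a rearrangement $x$ of them that minimizes $Z(x)=\sum_{i,j}f(i-j)x_ix_j$.

The second is the special case $a_{ij}=m_im_j$ of the first. The following easy cases are known.

**Proposition 2.3** (Burkard, Çela, Rote and Woeginger [2, Theorems 2.5 and 5.2]) *If $f$ is non-decreasing on the positive integers, then $\pi^*=\langle1,3,5,\dots,6,4,2\rangle$ solves every instance of* AM$(f)$. *If $k=1$ and $f(1)>0$, then an explicit "zig-zag" permutation solves every instance.*

Our results are the next two theorems.

**Theorem 2.4** PRODUCT$(f)$, *and hence* AM$(f)$, *is NP-hard for every band function $f$ that satisfies one of the following conditions.*

(H1) *$f\ge0$, and $G_f$ is not bipartite.*

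(H2) *$k\ge2$, $f(k-1)>0$ and $f(k)>0$.*

**Theorem 2.5** PRODUCT$(f)$ *is solvable in polynomial time for every band function $f\le0$. If moreover $\gcd D=1$, then $O(n)$ arithmetic operations suffice.*

Together with Proposition 2.3 they give two complete classifications.

**Corollary 2.6** *Let $f$ be a band function.*

(a) *Suppose that $f(1),\dots,f(k)$ are nonzero and have the same sign. Then* PRODUCT$(f)$ *is polynomially solvable if this sign is negative or $k=1$. Otherwise it is NP-hard.*

(b) *Suppose that $f$ is monotone on the positive integers. If $f$ is non-decreasing or $k=1$, then every $B_n(f)$ has the constant permutation property. Otherwise* AM$(f)$ *is NP-hard.* ∎

**Example 2.1** No constant permutation lies behind Theorem 2.5. Let $k=2$, $f(1)=-2$, $f(2)=-5$ and $n\ge5$, and let all masses be 0 or 1. Three unit masses must be placed on a set $\{i,i+2,i+4\}$. Four unit masses on consecutive sites give $Z=-32$, whereas four sites that include such a triple give $Z\ge-30$. So the two instances have no common optimal permutation. ∎

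We repeatedly use the *rearrangement inequality*: a scalar product is largest when the two vectors are ordered in the same way. Constants $c,C,\dots$ are positive and depend only on $f$. When $G_f$ is connected, we fix walks from $0$ to each of $1,\dots,k-1$, and we let $\ell$ bound their lengths.

## 3 Proof of the Hardness Result

We construct masses whose optimal arrangement is unique up to exchanging equal masses. The arrangement has many special sites, called *holes*. A hole can be tuned so that it is interchangeable with a distant site. Small perturbations of equal masses then carry information between distant parts of the band.

After renumbering, $B_{gn}(f)$ is the direct sum of $g$ copies of $B_n(f')$, where $f'(d)=f(gd)$. In this section we therefore replace $f$ by $f'$, so that $G_f$ is connected, and we let $B$ be a direct sum of $g$ equal Toeplitz matrices. Put $W=\sum_{d\in\mathbb Z}|f(d)|$ and $\lambda=W+1$.

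### 3.1 Stable profiles

**Definition 3.1** For $\theta:\mathbb Z\to\mathbb Q$, the *field* and the *score* of a site $i$ are

$$\psi_i=-\sum_jf(i-j)\theta_j,\qquad \chi_i=\psi_i-\lambda\theta_i .$$

The function $\theta$ is *stable on* $U\subseteq\mathbb Z$ if $\theta_i>\theta_j$ implies $\chi_i>\chi_j$ for all $i,j\in U$. A *stable profile* is a function that equals $-1$ on all $i\le0$, vanishes for large $i$, and is stable on the positive integers.

Given a stable profile $\varphi$, choose $n_0$ with $\varphi_i=0$ for $i>n_0-2k$. Form the vector

$$(1+\varphi_1,\dots,1+\varphi_{n_0},\ 1+\varphi_{n_0},\dots,1+\varphi_1),$$

and let $x$ consist of $g$ copies of it, one for each summand of $B$. Each site $1,\dots,n_0$ has $2g$ copies in $x$. At every copy of $i$ we have

$$(Bx)_i=\sum_df(d)-\psi_i. \tag{1}$$

**Lemma 3.2** *All entries of $x$ lie in $(0,2)$. Every rearrangement $x'$ of $x$ satisfies $Z(x')\ge Z(x)+\|x'-x\|^2$.*

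*Proof.* Comparison with a remote site shows that $\chi_i$ has the sign of $\varphi_i$ if $\varphi_i\ne0$. For a site $i\ge1$ that maximizes $|\varphi_i|$, this gives $\lambda|\varphi_i|\le|\psi_i|\le W\max\{1,|\varphi_i|\}$. Hence $|\varphi_i|<1$.

Put $y=x'-x$, and extend $\varphi,\psi,\chi$ to the copies. From $\sum y_i=0$ and $\|x'\|=\|x\|$ we get $2\langle\varphi,y\rangle=-\|y\|^2$. By (1),

$$Z(x')-Z(x)=-2\langle\psi,y\rangle+y^TBy=-2\langle\chi,y\rangle+\lambda\|y\|^2+y^TBy .$$

The rearrangement inequality gives $\langle\chi,y\rangle\le0$, and $y^TBy\ge-W\|y\|^2$. ∎

Below, $U$ is bounded from below and contains all large integers, and $\theta$ vanishes for large $i$. Stability then amounts to finitely many strict inequalities. A *class* is the set of all sites of $U$ that have a given nonzero value. A *zero site* is a site of $U$ with value 0.

**Observation 3.3** *Each of the following changes preserves stability on $U$ if it is small enough.*

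(a) *Moving: change the values so that equal values on $U$ stay equal and zero sites stay zero.*

(b) *Growing: give every zero site with nonzero field a value that has the sign of its field. One of these sites may get a larger value than another only if it has a larger field.*

(c) *Splitting: in a class on which the field is not constant, raise the members with the largest field by a common amount.* ∎

### 3.2 Blocks with a hole

Let $\Gamma(P)$ denote a set $P$ together with its neighbors. A *front* is a nonempty set $P\subset\mathbb Z$, bounded from above, with $\Gamma(P)=P+k$. Its *rim* is $(P+k)\setminus P$. For example, $(-\infty,0]$ is a front with rim $\{1,\dots,k\}$.

A front is closed under subtracting $k$. If $b=\max P$, then $\Gamma^\ell(P)=P+\ell k$ contains $b-k+1,\dots,b$. Hence $P$ contains all integers up to $b-\ell k$. It follows that the rim has one site in each residue class modulo $k$, and that there are finitely many fronts up to translation.

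A *type* consists of a front, a linear order of its rim, and a sign. Let $\theta$ vanish outside this front. We say that $\theta$ *ends in* the type if its fields on the rim are nonzero, have the given sign, and strictly decrease in absolute value along the given order.

**Definition 3.4** A *start* is a stable profile that ends in some type, such that every site of the front with value 0 has field 0 and has no neighbor outside the front.

A *block* for a type with front $P$ and sign $\sigma$ is a function $\theta$ with the following properties.

(B1) It vanishes on $P$ and ends in a type with a front $P'\supseteq P+k$.

(B2) Its values on $P'\setminus P$ are pairwise distinct, and one of them is 0. The site $z$ with this value is the *hole*. It has field 0, and all its neighbors lie in $P'\setminus P$.

(B3) The $k$ largest values of $\sigma\theta$ are positive and lie on the rim of $P$, decreasing along the given order.

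(B4) It is stable on $\mathbb Z\setminus(P+k)$.

**Lemma 3.5** *Under* (H1) *or* (H2) *there is a set $\mathcal T$ of types, closed under translation, with two properties. Some start ends in a type of $\mathcal T$. Every type of $\mathcal T$ has a block that ends in a type of $\mathcal T$.*

Since $\theta$ may be replaced by $-\theta$, it is enough to construct blocks for $\sigma=+1$. We begin with (H2), where the blocks are explicit.

*Proof under* (H2). Let $\mathcal T$ consist of the types whose front is a half-line and whose rim is ordered from left to right.

*The start.* Begin with the profile that vanishes on all positive sites. Grow it repeatedly, each time using values proportional to the current fields. After each round, the fields of the zero sites come only from the values assigned in that round.

Let $T$ be the $k\times k$ matrix with $T_{ab}=f(a+k-b)$. The sites $(t-1)k+1,\dots,tk$ are first reached in round $t$, and they then receive a positive multiple of $(-1)^{t-1}T^t\mathbf 1$. The matrix $T$ is upper triangular, with $f(k)$ on the diagonal and $f(k-1)$ next to it. Thus the $a$-th entry of $f(k)^{-t}T^t\mathbf 1$ is a polynomial in $t$ of degree $k-a$ with positive leading coefficient. For large $t$ these entries are positive and strictly decreasing in $a$.

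Consequently only finitely many zero sites are ever left behind. From some round on none of them receives a value, which means that the remaining ones have field 0. Stopping after a late round gives a start.

*The block.* Let $P=(-\infty,0]$ and let $\eta>0$ be small. Define

$$\theta_i=\begin{cases}\eta^i&\text{for }1\le i<k,\quad 2k<i<3k,\quad 4k\le i<5k,\\-\eta^{i-1}&\text{for }k<i<2k,\\-\eta^{3k+1}&\text{for }i=3k,\\-\eta^i&\text{for }3k<i<4k.\end{cases}$$

All other values are 0, except for $\theta_k$, which is determined by $\psi_{2k}=0$. This gives $\theta_k=\frac{f(k-1)}{f(k)}\eta^k(1+O(\eta))$. Up to factors $1+O(\eta)$ we have

$$\chi_{3k}=-f(k-1)\eta^{2k+1},\qquad \chi_{4k}=(f(k)+f(k-1))\eta^{3k+1},$$

and $\chi_i=-f(k)\theta_{i-k}$ for the other sites $i\neq 2k$ with $k<i<6k$. So (B1), (B3) and (B4) hold with $P'=(-\infty,5k-1]$, and the final type is in $\mathcal T$.

Property (B2) holds with $z=2k$, except that $\theta_{3k}=\theta_{3k+1}$. Site $4k+1$ is adjacent to exactly one of these two sites. Move its value so that their fields differ, split them, and restore $\psi_{2k}=0$ by moving $\theta_k$. ∎

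*Proof under* (H1). Let $\mathcal T$ be the set of all types. Fix a type with front $P$, rim $A_0$ and positive sign. The *layers* $A_j=A_0+jk$, $j\ge0$, partition $\mathbb Z\setminus P$. An edge of $\mathbb Z\setminus P$ lies within a layer or joins consecutive layers. We build a block in four steps, maintaining (B3) and (B4).

**Step 1: ordering a layer.** Let $T_{ab}=f(a+k-b)$ for $a,b\in A_0$. Then $T=f(k)I+T_0$, where $T_0$ is nonnegative and strictly triangular. Take a positive vector $\xi$ on $A_0$ that strictly decreases along the given order.

The entry $f(k)^{-j}(T^j\xi)_a$ is a polynomial in $j$ with positive leading coefficient. Its degree is the length of a longest path from $a$ in the acyclic digraph of $T_0$. Hence for some even $h\ge2$,

$$(T^h\xi)_a>(T^h\xi)_b\quad\text{whenever }(T_0)_{ab}>0. \tag{2}$$

As $T$ is invertible, we may perturb $\xi$ so that each of $\xi,T\xi,\dots,T^h\xi$ has distinct entries.

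Put $\theta=\xi$ on $A_0$. For $j=1,\dots,h-1$, grow $\theta$ by a small positive multiple of $(-1)^jT^j\xi$ on $A_j$. The fields on $A_h$ are now positive and distinct. List $A_h$ as $a_1,\dots,a_k$ by decreasing field, and put $b_l=a_l+k$. By (2), the neighbors of $b_l$ in $A_h$ are among $a_l,\dots,a_k$.

**Step 2: making the hole.** The set $\mathbb Z\setminus P$ contains an odd cycle, so some layer contains an edge. By translation, $A_{h+1}$ does. Let $p$ be the least index such that $b_p$ has a neighbor in $A_{h+1}$. Let $b_q$ be its neighbor with the largest index. Then $p<q$. For small $\eta>0$ put

$$\theta(a_l)=\begin{cases}\eta^l&l<q,\\ \eta^{p+l-1}&l>q,\end{cases}\qquad\theta(b_l)=\begin{cases}-\eta^{q+l-1}&l\le p,\\-\eta^{k+l}&l>p,\ l\ne q.\end{cases}$$

The hole is $z=b_q$. Define $\theta(a_q)$ by the condition $\psi_z=0$. Since $b_1,\dots,b_{p-1}$ have no neighbors in their layer,

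$$\theta(a_q)=\frac{f(b_q-b_p)}{f(k)}\,\eta^{p+q-1}(1+O(\eta)).$$

For $l\ne q$ we have $\chi(b_l)=-f(k)\theta(a_l)(1+O(\eta))$. Indeed, if $l<q$, all values on $A_{h+1}$ are negligible compared with $\theta(a_l)$. If $l>q$, then $b_l$ is not adjacent to $b_1,\dots,b_p$, and the other values on $A_{h+1}$ are negligible.

Thus values and scores are ordered alike on $A_{h+1}$. As $\eta\to0$, the scores on $A_h$ tend to the former fields. The fields on $A_{h+2}$ are nonnegative and tend to 0. Therefore (B3) and (B4) hold for small $\eta$. All nonzero values assigned so far are distinct.

**Step 3: reaching a new front.** Repeat the following round. Grow $\theta$, giving all new sites one common value, and then restore $\psi_z=0$ by moving the value of $z-k=a_q$.

This is possible for the following reasons. The site $z-k$ is adjacent to no zero site except $z$. A zero site other than $z$ has nonzero neighbors only among the sites added last (initially, in $A_{h+1}$), and these have one sign. As $f\ge0$, the sites added in a round are exactly the zero sites other than $z$ that have a nonzero neighbor, and their fields have one sign. Call the sites added in this step *late*. No late site is adjacent to $z-k$.

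Let $Q_t$ be the union of $P$, $\{z\}$ and the support of $\theta$ after $t$ rounds. The complement of $Q_0=P+(h+2)k$ is connected, and it contains the neighbor $b_p+k$ of $b_p$. So all neighbors of $z$ are eventually reached. From then on,

$$Q_{t+1}=\Gamma(Q_t)\supseteq Q_t+k.$$

The sets $Q_t-tk$ then increase, contain a common half-line, and have a common upper bound. Hence they become constant, and $Q_t$ is a front for all large $t$. In particular, the sets added in the individual rounds have diameters bounded by some $s_0$. We stop after so many rounds that the late sites contain an interval as long as Step 4 requires.

**Step 4: separating equal values.** This step is a form of color refinement. Consider all functions that satisfy (B3), (B4) and $\psi_z=0$, have the same support and signs as $\theta$, and whose classes refine those of $\theta$. Choose one with the largest number of classes. Write $f(i,K)=\sum_{j\in K}f(i-j)$. Then

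$$f(i,K)=f(i',K)\quad\text{for every class }K\text{ and all }i,i'\text{ in a common class.} \tag{3}$$

Otherwise $i,i'$ are late, and by moving the value of $K$ we can make their fields different. We can then split their class. After each change we restore $\psi_z=0$ at $z-k$, which does not affect the fields of late sites. This would contradict maximality.

Take nested intervals $I_0\subset I_1\subset\dots\subset I_{s_0+1}$ deep inside a long interval of late sites to the right of $Q_0$. Let $I_0$ be longer than $s_0+2k$, and let each interval extend the previous one by a large constant on both sides. The largest diameter of a class that meets $I_l$ is non-decreasing in $l$ and at most $s_0$. So it has the same value $s$ for two consecutive indices $l,l+1$.

Suppose that $s>0$. Let $i$ and $i+s$ lie in one class, and let the neighbors of $i$ lie in $I_{l+1}$. By the symmetry of $f$ and by (3),

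$$Ws=\sum_K\sum_{j\in K}\bigl(f(i+s-j)-f(i-j)\bigr)j\le\sum_Kf(i,K)(\max K-\min K)\le Ws .$$

Equality forces every neighbor $j$ of $i$ to be the minimum of a class of diameter $s$. Thus $j$ and $j+s$ lie in one class. Now let $i$ be the minimum of a class of diameter $s$ that meets $I_l$, and follow a walk of bounded length from $i$ to $i+s$. We find that $i+2s$ also lies in the class of $i$, a contradiction. Hence every site of $I_0$ forms a class by itself.

Any class with several members lies on one side of $I_0$. If there are such classes on the right, let $i$ be the smallest of all their members. Then $\{i-k\}$ is a class adjacent to $i$ and to no other member of the class of $i$. This contradicts (3). On the left, use the largest such member $i$ and the late site $i+k$. So all nonzero values are distinct, and (B2) holds.

The fields on the final rim have one sign. They depend on the values added in the last round through an invertible triangular matrix. A last small move makes them distinct, and we have a block.

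For a start, apply Steps 3 and 4 to the profile that vanishes on all positive sites. Maintain stability on the positive integers in place of (B3) and (B4), and omit everything that concerns $z$. ∎

### 3.3 Joining the blocks

Fix a start $\theta^0$ and, up to translation, one block for each type in $\mathcal T$. These are finitely many rational vectors that depend only on $f$. Let $\theta^t$ be the block for the type in which $\theta^{t-1}$ ends, and let $P_t$ be the final front of $\theta^t$. We call $P_t\setminus P_{t-1}$ *segment* $t$. Segment 0 consists of the positive sites of $P_0$. Put

$$\varphi=\theta^0+\rho\,\theta^1+\dots+\rho^N\theta^N .$$

**Lemma 3.6** *There are rational constants $\rho\in(0,1)$ and $c>0$ such that, for every $N$, the function $\varphi$ is a stable profile in which all holes have field 0. Moreover, if $i$ is a nonzero site of segment $t$ and $j\ge1$ is a site with $\varphi_j\ne\varphi_i$, then*

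$$|\varphi_i-\varphi_j|\ge c\rho^t\quad\text{and}\quad|\chi_i-\chi_j|\ge c\rho^t. \tag{4}$$

*If $t\ge1$, no other site has the value $\varphi_i$.*

*Proof.* The holes and the zero sites of segment 0 keep field 0 by Definition 3.4. Sites outside $P_N+k$ have value and score 0. Give each remaining positive site $i$ the *level* $t=\min\{t':i\in P_{t'}+k\}$. Then

$$\varphi_i=\rho^t\theta^t_i+O(\rho^{t+1}),\qquad\chi_i(\varphi)=\rho^t\chi_i(\theta^t)+O(\rho^{t+1}).$$

The coefficient $\chi_i(\theta^t)$ is nonzero. It has the sign of $\varphi_i$, except on the rim of $P_N$, where $\varphi_i=0$.

Two sites of the same level $t$ are ordered correctly by the stability of $\theta^t$, or by (B3) for $\theta^{t+1}$ if both lie on the rim of $P_t$ and $t<N$. Of two sites with different levels, the one of smaller level has the larger absolute score. If their values have the same sign, it also has the larger absolute value. This is clear if they lie in different segments, and it follows from (B3) otherwise.

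All leading coefficients come from a finite list. So one small $\rho$ and one $c$ work for every $N$. The last assertion follows from (B2). ∎

Let $z$ be the hole of segment $t$. To *tune $z$ to* $(\alpha,\beta)$ means to set $\varphi_z=\alpha$ and to subtract $(\beta+\lambda\alpha)/f(k)$ from $\varphi_{z-k}$. Afterwards $z$ has value $\alpha$ and score $\beta$. Apart from $z$, only nonzero sites of segments $0,\dots,t$ are affected. Their values and scores change by $O(|\alpha|+|\beta|)$.

### 3.4 The reduction

We use the following NP-complete problem [7].

**Problem:** EXACT COVER BY 3-SETS

**Instance:** A finite set $Y$ and three-element subsets $Y_1,\dots,Y_r$ whose union is $Y$.

**Question:** Do some of these subsets form a partition of $Y$?

*Proof of Theorem 2.4.* Let $t_0$ be $6kr$ times the largest size of a segment. Let $t_1$ exceed $t_0$ by a sufficiently large constant, and take the profile of Lemma 3.6 with $N=t_1+6kr$.

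*The paths.* Among the holes of the last $6kr$ segments, choose $z_1<\dots<z_{3r}$ congruent modulo $2k$. For each $l\le r$ consider the path

$$z_{3l-2},\ z_{3l-2}+k,\ z_{3l-2}+2k,\ \dots,\ z_{3l}.$$

Its *terminals* $z_{3l-2},z_{3l-1},z_{3l}$ are labeled with the three elements of $Y_l$. Its other sites are *links*. Since fronts are closed under subtracting $k$, all paths lie in the last $6kr$ segments. So there are at most $t_0$ links, and we can give every link $u$ its own hole $\bar u$ in segments $1,\dots,t_0$.

Call the path sites and the holes $\bar u$ *active*. The only edges between active sites are the path edges. We partition the active sites into *groups*. There is one group $\{u,\bar u\}$ for every link $u$. For every $y\in Y$ there is one group consisting of the terminals labeled $y$.

*Tuning.* We make each group a class with constant field, while keeping the profile stable.

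First number the groups that consist only of holes as $1,\dots,r'$. Let $\sigma$ be opposite to the sign of the fields on the rim of $P_N$. Tune every member of group $l$ to $(\sigma l\omega,\sigma l\omega)$, where $\omega=c'\rho^N/r'$. For a small constant $c'$, all changes are below $c\rho^N/10$. By (4), the nonzero sites keep their order relations with all other sites. The tuned holes are ordered correctly among themselves and, by the choice of $\sigma$, relative to the remaining zero sites.

Next, for each link $u$ that was not a hole, tune $\bar u$ to the current pair $(\varphi_u,\chi_u)$. This pair is $O(\rho^{t_1})$. Hence all changes are below $c\rho^{t_0}/10$, and they occur only in segments $0,\dots,t_0$. By (4), the originally nonzero sites of these segments keep all their order relations. Relative to every other site, $\bar u$ behaves exactly like $u$. So the resulting profile is stable, and each group is a class with constant field.

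*The masses.* Let $x\in\mathbb Q^n$ be the vector of Lemma 3.2 for this profile, with $n=O(r)$. From now on a group includes all $2g$ copies of its sites. Define $s\in\{0,\pm1\}^n$ as follows.

- Inactive sites get 0.
- In the group of a link, half of the sites get $+1$ and half get $-1$.
- In the group of an element $y$, one site gets $+1$ and the others get $-1$.

Let $M$ be the least common denominator of the entries of $x$, and put $\varepsilon=1/(11\lambda nM^2)$. The masses are the entries of $x+\varepsilon s$. They are positive and can be computed in polynomial time.

*Correctness.* Every arrangement has the form $x'+\varepsilon s'$, where $x'$ and $s'$ arise from $x$ and $s$ by the same permutation. We have $|Z(x'+\varepsilon s')-Z(x')|\le5Wn\varepsilon$. If $x'\ne x$, then $Z(x')\ge Z(x)+M^{-2}$ by Lemma 3.2. So an optimal arrangement has $x'=x$, and $s'$ arises by permuting the signs within each group.

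By (1), $\langle Bx,s'\rangle$ is the same for all these $s'$. Therefore

$$Z(x+\varepsilon s')=Z(x)+2\varepsilon\langle Bx,s\rangle+2\varepsilon^2f(k)\sum_{\{i,j\}}s'_is'_j ,$$

where the sum runs over the edges of all copies of the paths. If there are $e$ such edges, the sum is at least $-e$. Equality holds exactly when the signs alternate along every copy of every path.

If the signs alternate, the three terminals of each copy have the same sign. Each $y\in Y$ has exactly one positive terminal, so the copies with positive terminals give an exact cover.

Conversely, given an exact cover, make the terminals positive in one copy of each selected path and negative in all other copies of paths. Extend the signs alternately to the links, and give each copy of $\bar u$ the sign opposite to that of the corresponding copy of $u$. Every group then has the prescribed signs.

Thus the minimum equals $Z(x)+2\varepsilon\langle Bx,s\rangle-2\varepsilon^2f(k)e$ if and only if an exact cover exists. ∎

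## 4 Proof of the Polynomial Case

Now let $w=-f\ge0$ and $W=\sum_{d\in\mathbb Z}w(d)$, and let $w_0$ be the smallest positive value of $w$. Until Section 4.3 we assume that $G_f$ is connected and that the masses are positive and distinct.

Write the masses as $\mu_1>\dots>\mu_n$ and put $\mu_{n+1}=0$. An arrangement places $\mu_p$ on a site $v_p$, which is said to have *rank* $p$. Put $S_p=\{v_1,\dots,v_p\}$. The set $S_n$ must be an interval, whose position is immaterial. We extend $x$ by zeros to $\mathbb Z$.

Our aim is to show that in some optimal arrangement, every $S_p$ differs from an interval only near its ends.

### 4.1 Cuts and repairs

Minimizing $Z(x)$ is the same as minimizing the energy

$$E(x)=\sum_{i<j}w(i-j)(x_i-x_j)^2=W\sum_p\mu_p^2+Z(x).$$

For finite sets $P\subseteq Q$ let $\operatorname{cut}(P,Q)=\sum_{i\in P,\,j\notin Q}w(i-j)$. Put $\delta_p=\mu_p-\mu_{p+1}$, $\Delta_{pp}=\delta_p^2$, and $\Delta_{pq}=2\delta_p\delta_q$ for $p<q$. Expanding the squares gives

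$$E(x)=\sum_{p\le q}\Delta_{pq}\operatorname{cut}(S_p,S_q). \tag{5}$$

This is the decomposition into extreme rays from [2], written for a product matrix. Define

$$\gamma(s)=\sum_{d\in D}w(d)\max\{0,2d-s\}.$$

Let $P$ be an interval with at least $k$ sites, and let $Q$ arise by adding $s$ sites alternately at its two ends. Then $\operatorname{cut}(P,Q)=\gamma(s)$.

**Lemma 4.1** (a) *If $y$ has finite support containing no $k$ consecutive sites, then $E(y)\ge c\sum y_i^2$.*

(b) *There is a constant $p_0$ such that $\operatorname{cut}(P,Q)\ge\gamma(|Q|-|P|)$ for all finite $P\subseteq Q$ with $|P|\ge p_0$.*

*Proof.* (a) From each site $i$, a translate of one of our fixed walks leads to a zero of $y$. So $y_i^2$ is at most $\ell$ times the sum of the squared differences along that walk. Each edge is used a bounded number of times.

(b) Let $s=|Q|-|P|$. We may assume $s<2k$. Suppose first that $P$ contains $k$ consecutive sites, and let $d\in D$. Then $P$ meets every residue class modulo $d$. Stepping outward by $d$ from its two extreme sites in each class gives $2d$ different sites outside $P$. At most $s$ of them lie in $Q$, and summing over $d$ proves the claim.

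Otherwise part (a), applied to the indicator function of $P$, gives $\operatorname{cut}(P,Q)\ge c|P|-2kW$. This is at least $\gamma(0)$ when $|P|$ is large. ∎

We now define the *repair at rank* $t$ of an arrangement. Let $H$ be the set of sites outside $S_t$ that differ by at most $k$ from a site of $S_t$. Put

$$\tau(t)=|H|,\qquad t^*=t+\tau(t)+2k.$$

Note that $2k\le\tau(t)\le2kt$. Assume $t\ge p_0$ and $t^*\le n$.

Delete all sites outside $S_t\cup H$ and close the gaps. This turns $S_t\cup H$ into an interval and preserves all weighted edges at sites of $S_t$. Keep the first $t$ ranks on their sites. Give the next $\tau(t)$ ranks to the sites of $H$ in the order of their old ranks, with unoccupied sites last. Add the remaining ranks alternately at the two ends.

**Lemma 4.2** *Let $x$ be optimal, and let $x'$ be its repair at rank $t$. For a suitable constant $C_1$ put*

$$R_t=C_1\tau(t)(\mu_{t+1}-\mu_{t^*})^2,\qquad X_t=\sum_{t<p\le q}\Delta_{pq}\bigl(\operatorname{cut}(S_p,S_q)-\gamma(q-p)\bigr).$$

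*Then all terms of $X_t$ are nonnegative, $X_t\le R_t$, and $E(x')\le E(x)+R_t$.*

*Proof.* Nonnegativity is Lemma 4.1(b). We compare the terms of (5).

For $p\le t$ no cut increases, because no site of $H$ gets a later rank. For $p\ge t+\tau(t)$ the new cut equals $\gamma(q-p)$. For $t<p<t+\tau(t)$ the new cut is 0 if $q\ge t^*$, and otherwise it is at most $\gamma(0)+W\tau(t)\le C_1\tau(t)$.

Since $\sum_{t<p\le q<t^*}\Delta_{pq}=(\mu_{t+1}-\mu_{t^*})^2$, we obtain $0\le E(x')-E(x)\le R_t-X_t$. ∎

**Lemma 4.3** (The exchange lemma) *Let $x$ be optimal, let $t\ge p_0$ and $a\le h<s\le t$, and let $t^*\le b\le n$. Put $u_p=\mu_p-\mu_b$ and $\kappa=w_0/(4W)$. Suppose that $u_h\le\kappa u_a$, that $v_s$ has no neighbor in $S_h$, and that $S_a$ has a neighbor $z\notin S_t$. Then*

$$w_0u_a(u_s-u_t)\le R_t .$$

*Proof.* Work in the repaired arrangement $x'$, and put $F_i=\sum_jw(i-j)(x'_j-\mu_b)$. The site $z$ and all its neighbors have rank at most $t^*$, so $F_z\ge w_0u_a$. Also $F_{v_s}\le Wu_h$.

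The difference $\zeta=x'_{v_s}-x'_z$ satisfies $u_s-u_t\le\zeta\le u_h$. Exchanging the two masses lowers the energy by

$$2\zeta(F_z-F_{v_s})-2w(z-v_s)\zeta^2\ \ge\ 2\zeta(w_0u_a-2Wu_h)\ \ge\ \zeta w_0u_a .$$

By Lemma 4.2 and the optimality of $x$, this gain is at most $R_t$. ∎

For any $h$ with $h+\tau(h)<n$, there is a rank $s$ with $h<s\le h+\tau(h)+1$ such that $v_s$ has no neighbor in $S_h$. We always choose $s$ in this way.

### 4.2 The structure of an optimal arrangement

**Lemma 4.4** *There is a constant $\nu\ge p_0$ such that, for $n\ge\nu$, the set $S_\nu$ of every optimal arrangement contains $k$ consecutive sites.*

*Proof.* Suppose that it does not, and put $u_p=\mu_p-\mu_\nu$. The ranks chosen below are bounded in terms of $f$ alone. We take $\nu$ so large that each such rank $t$ satisfies $(2k+1)(t+1)\le\nu$, and hence $t^*<\nu$.

For $t\ge p_0$ let $y=\sum_{t<p<\nu}\delta_p\mathbf 1_{S_p}$. By Lemma 4.1(a), the expansion (5) for $y$, and Lemma 4.2,

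$$c\sum_{t<p\le\nu}u_p^2\le E(y)\le X_t+\gamma(0)u_t^2\le\bigl(2kC_1t+\gamma(0)\bigr)u_t^2 .$$

Thus $\sum_{t<p\le\nu}u_p^2\le C_2tu_t^2$, where $C_2$ does not depend on $\nu$.

Fix $\eta>0$ with $\eta\le\min\{\kappa^2,1/4\}$ and $2kC_1\eta<w_0/2$. Let $\Phi(t)$ be the least integer with $\eta\sum_{t<p\le\Phi(t)}1/p>C_2t$. It exists because the harmonic series diverges. Then

$$p\,u_p^2\le\eta\,u_t^2\quad\text{for some }p\text{ with }t<p\le\Phi(t). \tag{6}$$

Given $a\ge p_0$, use (6) to choose $h\le\Phi(a)$ with $u_h\le\kappa u_a$. Choose $s\le(2k+1)h+1$ as above. Use (6) again to choose $t$ with $s<t\le\Phi(s)$ and $tu_t^2\le\eta u_s^2$. If $S_a$ had a neighbor outside $S_t$, the exchange lemma with $b=\nu$ would give

$$\tfrac12w_0u_s^2\le R_t\le2kC_1tu_t^2\le2kC_1\eta\,u_s^2 .$$

This contradicts the choice of $\eta$. So all neighbors of $S_a$ lie in $S_t$, where $t$ is bounded in terms of $a$ and $f$.

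Apply this $\ell$ times, starting with $a=p_0$. Then $S_\nu$ contains $v_1,v_1+1,\dots,v_1+k-1$, a contradiction. ∎

The next lemma is in the spirit of the Aubry–Le Daeron theory [1], in which ground states of attractive chains are ordered with respect to their translates.

**Lemma 4.5** *There is a constant $L_0$ with the following property. For $n\ge\nu$, some optimal arrangement has a set $J\subseteq S_\nu$ of $k$ consecutive sites such that $S_\nu$ lies within distance $L_0$ of $J$, and for all $L\ge L_0$,*

$$x_i\ge x_{i+L}\quad(i>\max J),\qquad x_i\ge x_{i-L}\quad(i<\min J).$$

*Proof.* Among all optimal arrangements and all sets $J\subseteq S_\nu$ of $k$ consecutive sites, minimize $\sum_i x_i\min_{j\in J}|i-j|$. By symmetry it suffices to treat the right side. Translate so that $J=\{-k+1,\dots,0\}$.

Call $L\ge k$ *good* if none of $J+L,J+2L,\dots$ meets $S_\nu$. For good $L$, sort each sequence $x_i,x_{i+L},x_{i+2L},\dots$ with $1\le i\le L$ into non-increasing order. This gives an arrangement on the same interval.

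The edges with a positive endpoint split into families $\{\alpha+jL,\beta+jL\}$, $j\ge0$, where $1\le\beta\le L$ and $\beta-\alpha\in D$. After sorting, both $(x_{\alpha+jL})_j$ and $(x_{\beta+jL})_j$ are non-increasing. For $\alpha\in J$ this uses that $L$ is good. By the rearrangement inequality, the energy does not increase. Our minimal choice therefore implies that the sequences were already sorted. So $x_i\ge x_{i+L}$ for all $i\ge1$ and all good $L$.

Let $b=\max S_\nu$, and consider the integers $L$ with $(b+k)/2<L<b$. For these only $J+L$ can meet $S_\nu$, so at most $k\nu$ of them are not good. Each good one gives $b-L\in S_\nu$, so at most $\nu$ of them are good. Hence $b$ is bounded by a constant. Finally, every $L\ge b+k$ is good. ∎

**Lemma 4.6** *There is a constant $K$ such that the arrangement of Lemma 4.5 has the following properties.*

(R1) *For every $p$, consider the smallest interval containing $S_p$. The site $v_p$, and all sites of this interval outside $S_p$, lie within distance $K$ of its ends.*

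(R2) *The ranks of adjacent occupied sites differ by at most $K$.*

*Proof.* For $p\le\nu$ the set $S_p$ has bounded diameter. For $p>\nu$, property (R1) follows from the inequalities of Lemma 4.5. In particular, $\tau(t)$ is bounded by a constant.

For (R2), let $v_{a'}$ and $v_b$ be adjacent, and put $a=\max\{a',p_0\}$ and $u_p=\mu_p-\mu_b$. Suppose that $b-a$ exceeds a sufficiently large constant.

Let $t\ge a$ with $t^*+2k\le b$. For $t<p<t^*$ and $t^*+2k\le q<b$ we have $\operatorname{cut}(S_p,S_q)\ge w_0$ and $\gamma(q-p)=0$. Lemma 4.2 gives

$$2w_0(u_{t+1}-u_{t^*})\,u_{t^*+2k}\le X_t\le C(u_{t+1}-u_{t^*})^2 .$$

It follows that $u_{t^*+2k}\le C'(u_t-u_{t^*+2k})$. Thus $u$ drops by the factor $C'/(1+C')$ within a bounded number of ranks.

For any fixed $\eta\in(0,1/2)$ we can therefore choose $h<s<t$, at bounded distance from $a$, such that $u_h\le\kappa u_a$, the site $v_s$ has no neighbor in $S_h$, and $u_t\le\eta u_s$. The exchange lemma with $z=v_b$ gives $\frac12w_0u_s^2\le R_t\le C\eta^2u_s^2$. This is false for small $\eta$. ∎

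### 4.3 The algorithm

*Proof of Theorem 2.5.* Instances of bounded size are solved by enumeration. Let $g=1$ first. Conditions (R1) and (R2) concern only the order $v_1,\dots,v_n$. By continuity, some order that satisfies them is optimal also when masses are equal or zero.

We place the masses in decreasing order by dynamic programming, much as in Saxe's algorithm for graphs of small bandwidth [10]. The state after $p$ steps consists of $S_p$ and the sites of the last $K$ ranks, up to translation.

By (R1), the ends of $S_p$ move a bounded distance in each step. So the last $K$ sites, like all gaps of $S_p$, lie within bounded distance of the ends. For each $p$ there are therefore only $O(1)$ states, each described by two bounded patterns.

A transition places the next mass subject to (R1) and (R2). By (R2), its contribution to $Z$ is determined by $p$ and the two states. In the final state $S_n$ must be an interval. This is a shortest path problem in a layered digraph with $O(n)$ arcs.

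For $g>1$, the matrix $B_n(f)$ is a direct sum of $g$ Toeplitz matrices generated by $f'(d)=f(gd)$. In an optimal solution, the masses of each summand may be assumed to be arranged according to (R1) and (R2). Again we process all masses in decreasing order. For each summand we record the number of masses it has received, its state as above, and the indices of its last $K$ masses. Since $g$ and $K$ are constants, the number of states is polynomial. ∎

## 5 Two Applications and an Example

### 5.1 Smoothing moving sums

Given loads are to be sequenced so that the total load in any $r$ consecutive periods is as even as possible. With $x_i=0$ outside $\{1,\dots,n\}$, the least squares objective is

$$\sum_{i\in\mathbb Z}(x_{i+1}+\dots+x_{i+r})^2=\sum_{i,j}\max\{0,r-|i-j|\}\,x_ix_j .$$

For $r=2$ the zig-zag permutation is optimal. Theorem 2.4 covers all longer windows.

**Corollary 5.1** *For every fixed $r\ge3$, minimizing this objective over the rearrangements of given nonnegative numbers is NP-hard.* ∎

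### 5.2 Data arrangement with irregular short moves

In the data arrangement problem of [2, Section 7.2], records with given access probabilities are placed in a row of cells. Accesses are independent, and the expected time between consecutive accesses is to be minimized. The classical solution assumes that the travel time is non-decreasing in the distance. Subtracting a constant from all travel times, we obtain the following result from Theorem 2.5.

**Corollary 5.2** *Fix a rational travel time for each distance. Suppose that all moves longer than $k$ take the same time, and that shorter moves take arbitrary times not exceeding it. Then the data arrangement problem is solvable in polynomial time.* ∎

### 5.3 The two borderlines

If $\mathrm P\ne\mathrm{NP}$, Corollary 2.6(b) says that the two borderlines of [2] coincide for monotone band functions. A simple example shows that they differ in general, even when all monotone Anti-Monge matrices are admitted.

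**Proposition 5.3** *Let $f(\pm2)=-1$ and $f(d)=0$ otherwise. Then* AM$(f)$ *is polynomially solvable, but $B_n(f)$ lacks the constant permutation property for all $n\ge7$.*

*Proof.* The graph of $B_n(f)$ consists of two paths, with $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ vertices. Once the indices $i_1<\dots<i_r$ on a path are chosen, $\pi^*$ arranges them optimally by Proposition 2.3. The adjacent pairs are then the pairs $\{i_l,i_{l+2}\}$ and $\{i_{r-1},i_r\}$. So the best division of the indices is found by scanning them in order, recording for each path its current size and its last two indices.

Now let $p=\lfloor n/2\rfloor$, and let $S$ be the set of positions that receive the $p$ largest indices. Take first the 0-1 matrix $A$ with $a_{ij}=1$ exactly when $i,j>n-p$. Optimality forces $S$ to be a subpath, and such a subpath contains an end vertex of one of the two paths. Take next $a_{ij}=1$ exactly when $i>n-p$. Since $n-4\ge p$, optimality now forces $S$ to avoid all end vertices. Both matrices are monotone Anti-Monge matrices, and no permutation is optimal for both. ∎

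## 6 Conclusions

For product matrices, we have shown that every nonpositive band function gives a polynomially solvable QAP. Every nonnegative band function with a non-bipartite graph gives an NP-hard one, and so does every band function with $k\ge2$ and $f(k-1),f(k)>0$. These conditions involve only the signs of the entries.

Several cases are not settled here. They include the nonnegative bipartite band functions with $k>1$, such as those with $D=\{1,3\}$, and the mixed sign patterns outside (H2). The proof of Theorem 2.5 uses the product structure, and we do not know whether AM$(f)$ is polynomially solvable for all $f\le0$.

The constants in our algorithm are very large, and it would be useful to know their true size. Finally, the reduction uses masses whose bit length grows linearly with the instance. It remains open which band functions give a strongly NP-hard problem.
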